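\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}

\begin{document}
\title[A sharp criterion for equilibrium points]{A sharp criterion for equilibrium points in linear-convex control, with an application to vintage capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study equilibrium points of discounted convex control problems for a linear equation in Hilbert space. The generator is invertible, and the discount rate $\lambda>0$ exceeds twice the growth bound. For each system we find the exact threshold, in terms of the Lipschitz constants attached to the costs, below which there is always a unique equilibrium point. Above it, both existence and uniqueness fail for suitable costs.

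For semigroups with $\|e^{\tau A}\|\le e^{-\mu\tau}$, $\mu>0$, we compute the best threshold common to all systems. The known constant $\mu(\lambda+\mu)$ is replaced by $8\mu(\lambda+\mu)+\theta\mu^2(\lambda+\mu)^2/\lambda^2$, with an explicit $\theta\in(24,27)$. In this class the same number is the exact threshold for global exponential stability. Finally, for a vintage capital firm with several products, we characterize the nonnegative productivities for which existence and uniqueness require no smallness condition.
\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K27, 47H05, 93D23, 91B62.
\end{small}

\section{Introduction}
We consider the state equation
\begin{equation}\label{state}
y'(\tau)=Ay(\tau)+Bu(\tau),\quad \tau\ge0,\qquad y(0)=x,
\end{equation}
in a Hilbert space $X$, where $A$ is the invertible generator of a strongly continuous semigroup. Boundary controls are included by taking $X$ large enough. The functional to be minimized is
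\begin{equation}\label{cost}
J(x,u)=\int_0^{+\infty}e^{-\lambda\tau}\big[g(Cy(\tau))+h(u(\tau))\big]\,d\tau ,
\end{equation}
where $C$ is a bounded linear operator and $g,h$ are convex. The gradient of the conjugate $h^*$ is $a$-Lipschitz, and that of $g$ is $b$-Lipschitz. An \emph{equilibrium point} is a state at which it is optimal to remain forever.

For $C=I$ and $\|e^{\tau A}\|\le e^{\omega\tau}$, Faggian \cite[Lemma 4.2]{Fa} obtained a unique equilibrium point by a contraction argument, which works when
\begin{equation}\label{old}
ab\,\|B\|^2<\frac{\lambda-\omega}{\|A^{-1}\|}.
\end{equation}
She also showed that no such restriction is needed in the vintage capital model with one product and linear-quadratic investment costs. Faggian, Gozzi and Kort \cite{FGK} extended the latter result to convex investment costs.

Here we determine how far \eqref{old} can be relaxed. Let $\lambda>\max\{0,2\omega\}$ and $P_z=C(z-A)^{-1}B$, and set
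\begin{equation}\label{Gintro}
\Gamma=\frac12\sup_{|w|=1}\Big(|P_0^*w|\,|P_\lambda^*w|-\ip{P_0^*w}{P_\lambda^*w}\Big).
\end{equation}
We prove the following.
\begin{itemize}
\item If $ab\,\Gamma<1$, there is exactly one equilibrium point. If $ab\,\Gamma>1$, then for the same system and suitable costs the equilibrium points form a copy of any prescribed closed subset of $\R$, possibly empty. There is an equally sharp version for control costs of integral type, which contains the one-product results just quoted as the case $\Gamma=0$ (Theorem \ref{main}).
\item If $\|e^{\tau A}\|\le e^{\omega\tau}$ and $\omega\|A^{-1}\|\le1$, we find the best function of $\lambda$, $\omega$ and $\|A^{-1}\|$ that can stand on the right of \eqref{old} (Theorem \ref{best}).
\item In the class $\|e^{\tau A}\|\le e^{-\mu\tau}$, $\mu>0$, condition \eqref{old} gives the constant $\mu(\lambda+\mu)$. The best constant is
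$$K^*=8\mu(\lambda+\mu)+\theta\,\frac{\mu^2(\lambda+\mu)^2}{\lambda^2},\qquad 24<\theta<27,$$
with $\theta$ determined by a cubic equation. Below $K^*$, all optimal trajectories converge exponentially to the equilibrium point. At $K^*$, existence and uniqueness can each fail in dimension two (Theorem \ref{stab}, Corollary \ref{equiv}).
\item For a vintage capital firm with several products and nonnegative productivities, existence (or uniqueness) holds for all admissible revenues and costs if and only if the productivities are proportional. If the revenue is a sum over the products, the exact condition is a sign condition on minors, which also admits nonproportional productivities (Theorems \ref{prod1} and \ref{prod2}).
\end{itemize}

Three questions are not settled here. The case $ab\,\Gamma=1$ is decided only when the supremum defining $\Gamma$ is attained. The best constant in \eqref{old} is not computed when $\omega\|A^{-1}\|>1$, although Theorem \ref{main} applies there. Our stability condition is shown to be sharp over a class of systems, and not for each system separately.

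Section \ref{prel} contains the assumptions and the optimality conditions, and Section \ref{ex} the economic model. The general results are in Section \ref{eq} and their application is in Section \ref{expl}.

\subsection{Bibliographical notes}
The vintage capital model is due to Barucci and Gozzi \cite{BG}. Dynamic Programming for \eqref{state}--\eqref{cost} was developed by Faggian and Gozzi \cite{FG}; see also the survey \cite{FFFG}. The works closest to ours are \cite{Fa} and \cite{FGK}. For given costs, the latter relates equilibrium points to stationary solutions of the state--costate system, and it gives two sufficient conditions for stability. Our Lemmas \ref{verif} and \ref{reduc} are versions of the optimality conditions in these papers. We prove them because we also allow $g$ and $h$ to be both quadratic. To our knowledge, the thresholds obtained here have not been determined before.

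In finite dimension it is classical that discounting can produce several steady states; see Brock \cite{Br} for earlier examples and for uniqueness conditions. Rockafellar \cite{Ro}, Cass and Shell \cite{CS}, and Brock and Scheinkman \cite{BS} obtain global stability from lower bounds on the curvature of the Hamiltonian in the state and the costate. Our hypotheses are upper bounds, so they allow the degenerate Hamiltonians of vintage capital models. For undiscounted turnpike theorems in Hilbert space see \cite{TZZ}.

Several of our tools are standard. Lemma \ref{mono} is the forward--backward iteration of monotone operator theory \cite{BC}. The use of sector bounds together with a frequency condition comes from input--output stability theory \cite{Za}. The use of minors in Theorem \ref{prod2} follows the univalence criteria of \cite{GN} and \cite{Mu}, and the last assertion of that theorem uses the composition formula of total positivity \cite{Ka}.

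\section{Preliminaries}\label{prel}
The spaces $X$, $Y$, $E$ are real separable Hilbert spaces, and $(S,m)$ is a $\sigma$-finite measure space. The control space is $U=L^2(S,m;E)$. When $S$ is a single point of mass one, $U=E$ is arbitrary and the integral form of $h^*$ below is no restriction.

\begin{ass}\label{hyp}
Let $a,b>0$.
\begin{enumerate}
\item[1.] $A$ generates a strongly continuous semigroup on $X$ with $\|e^{\tau A}\|\le Me^{\omega\tau}$, $\omega\in\R$, and $A$ has a bounded inverse. Moreover $B\in L(U,X)$ and $C\in L(X,Y)$.
\item[2.] $g\in C^1(Y)$ is convex and $g'$ is $b$-Lipschitz.
\item[3.] $h:U\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and
$$h^*(v)=\int_S c^*(s,v(s))\,dm(s).$$
Here $c^*$ is measurable in $s$, and $c^*(s,\cdot)$ is convex, vanishes at $0$, and has an $a$-Lipschitz gradient $f(s,\cdot)$, with $f(\cdot,0)\in U$.
\item[4.] $\lambda>\max\{0,\omega\}$, and either $\lambda>2\omega$ or $g$ is Lipschitz.
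\end{enumerate}
We call such a pair $(g,h)$ a pair of \emph{costs of class $(a,b)$}.
\end{ass}

These assumptions are in force throughout. They give $(h^*)'(v)=f(\cdot,v(\cdot))$.

We say that a map $\G$ of a Hilbert space into itself lies \emph{in the sector $[0,b]$} if
\begin{equation}\label{sector}
|\G y_1-\G y_2|^2\le b\,\ip{\G y_1-\G y_2}{y_1-y_2}\qquad\text{for all }y_1,y_2.
\end{equation}
If a convex function has a $b$-Lipschitz gradient, then the gradient lies in the sector $[0,b]$ and the conjugate function is $1/b$-strongly convex (the Baillon--Haddad theorem, \cite[Theorem 18.15]{BC}). Thus $g'$ lies in the sector $[0,b]$, the maps $f(s,\cdot)$ and $(h^*)'$ lie in the sector $[0,a]$, and $h$ is $1/a$-strongly convex.

A control is admissible if $\int_0^{+\infty}e^{-\lambda\tau}|u(\tau)|^2d\tau<+\infty$. Its trajectory is
$$y(\tau)=e^{\tau A}x+\int_0^\tau e^{(\tau-\sigma)A}Bu(\sigma)\,d\sigma .$$
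Both $e^{-\lambda\tau}u$ and $e^{-\lambda\tau}y$ are integrable, and $g$ and $h$ have continuous affine minorants. Hence $J(x,u)\in(-\infty,+\infty]$ is well defined. By item 4, it is finite for every constant control $v$ with $h(v)<+\infty$. By strict convexity there is at most one optimal control at each $x$.

\begin{defi}
A state $x\in X$ is an equilibrium point if there is an optimal control at $x$ whose trajectory is constant.
\end{defi}

\begin{rem}
The setting of \cite{Fa} is the case in which $S$ is a point, $X=Y$ is the space there called $V'$, $C=I$ and $M=1$. The additional growth condition of order $p\ge2$ imposed there on $h$ only gives infinite cost to the controls that are not $p$-integrable. In that setting the optimal trajectory is the unique solution of the closed loop equation \cite[Theorem 2.6]{Fa}, so the two definitions of equilibrium point agree.
\end{rem}

\begin{lemma}\label{verif}
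Let $u$ be an admissible control whose trajectory $y$ from $x$ is bounded. Set $w=g'(Cy)$ and
$$q(\tau)=\int_0^{+\infty}e^{-\lambda\sigma}B^*e^{\sigma A^*}C^*w(\tau+\sigma)\,d\sigma .$$
If $u=(h^*)'(-q)$ almost everywhere, then $u$ is optimal at $x$.
\end{lemma}

\begin{proof}
The functions $w$, $q$, $u$ and $h(u)=-\ip qu-h^*(-q)$ are bounded, so $J(x,u)$ is finite. Let $v$ be an admissible control with trajectory $z$ from $x$. Since $-q\in\partial h(u)$, convexity gives
$$J(x,v)-J(x,u)\ge\int_0^{+\infty}e^{-\lambda\tau}\big[\ip{w}{C(z-y)}-\ip{q}{v-u}\big]d\tau .$$
Insert $z(\tau)-y(\tau)=\int_0^\tau e^{(\tau-\sigma)A}B(v-u)(\sigma)d\sigma$. Fubini's theorem applies because $\lambda>\max\{0,\omega\}$, and it shows that the right-hand side is zero.
\end{proof}

Recall that $P_z=C(z-A)^{-1}B$.

\begin{lemma}\label{reduc}
The map $w\mapsto x=-A^{-1}B(h^*)'(-P_\lambda^*w)$ is a bijection from the set of solutions $w\in Y$ of
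\begin{equation}\label{fix}
w=g'(F(w)),\qquad F(w):=P_0\,(h^*)'(-P_\lambda^*w),
\end{equation}
onto the set of equilibrium points.
\end{lemma}

\begin{proof}
Let $w$ solve \eqref{fix}, and let $\bar u=(h^*)'(-P_\lambda^*w)$ and $x=-A^{-1}B\bar u$. The control $\bar u$ keeps the state at $x$, and $g'(Cx)=w$. So the map is injective, and $\bar u$ is optimal by Lemma \ref{verif}, where $q\equiv P_\lambda^*w$.

Conversely, let $u$ be optimal with trajectory $y\equiv x$. Each shift $u(\tau_0+\cdot)$ is then optimal at $x$, since otherwise $u$ could be improved after time $\tau_0$. By uniqueness, $u$ is almost everywhere equal to a constant $\bar u$. Differentiating the trajectory at $\tau=0$ gives $x\in D(A)$ and $Ax+B\bar u=0$.

Put $w=g'(Cx)$, and take $v\in U$ with $h(v)<+\infty$. For $0<\e<1$, the constant control $\bar u+\e(v-\bar u)$ has trajectory $x+\e z$, where $z(\tau)=\int_0^\tau e^{\sigma A}B(v-\bar u)d\sigma$. Optimality and the convexity of $h$ give
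$$0\le h(v)-h(\bar u)+\lambda\int_0^{+\infty}e^{-\lambda\tau}\,\frac{g(Cx+\e Cz(\tau))-g(Cx)}{\e}\,d\tau .$$
The quotient is bounded by a multiple of $|z|+|z|^2$, and by a multiple of $|z|$ if $g$ is Lipschitz. By item 4 and dominated convergence,
$$0\le h(v)-h(\bar u)+\ip{w}{P_\lambda(v-\bar u)}.$$
Hence $-P_\lambda^*w\in\partial h(\bar u)$, that is, $\bar u=(h^*)'(-P_\lambda^*w)$. Since $Cx=P_0\bar u$, the vector $w$ solves \eqref{fix}.
\end{proof}

\section{The motivating example}\label{ex}
Let $y(\tau,s)$ be the stock of capital of age $s\in[0,\bar s)$, where $\bar s\le+\infty$, and let $\mu>0$ be the depreciation rate. In the model of \cite{BG},
$$\partial_\tau y+\partial_sy+\mu y=u_1(\tau,s),\qquad y(\tau,0)=u_0(\tau),$$
where $u_0$ and $u_1$ are the investments in new and in used capital. We allow the capital to yield $n$ products, in the quantities
$$Q_i(\tau)=\int_0^{\bar s}\alpha_i(s)y(\tau,s)\,ds,\qquad i=1,\dots,n.$$
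The firm maximizes
$$\int_0^{+\infty}e^{-\lambda\tau}\Big[R(Q(\tau))-c(0,u_0(\tau))-\int_0^{\bar s}c(s,u_1(\tau,s))\,ds\Big]d\tau,\qquad\lambda>0.$$
The model of \cite{Fa,FGK} is the case $n=1$. As in those papers, no constraint is imposed on the state.

We use the abstract formulation of \cite[Section 3.3]{FGK}. Let $V=\{\varphi\in H^1(0,\bar s):\varphi(\bar s)=0\}$ and $X=V'$, and assume $\alpha_i\in V$. The damped translation semigroup extends to $X$ and satisfies $\|e^{\tau A}\|\le e^{-\mu\tau}$. The operator $B(u_0,u_1)=u_0\delta_0+u_1$ is bounded from $U=\R\times L^2(0,\bar s)$ into $X$. We identify $U$ with $L^2(S,m;\R)$, where
$$S=[0,\bar s),\qquad m=\delta_0+ds.$$
Finally, $Y=\R^n$, $Cy=(\ip{\alpha_i}{y}_{V,V'})_i$, $g=-R$ and $h(u)=\int_Sc(s,u(s))dm$.

We call $R$ and $c$ \emph{admissible} if $(g,h)$ is of class $(a,b)$ for some $a,b$, after an integrable function of $s$ alone has been added to $c$. Thus $R$ is concave with Lipschitz gradient, and $c(s,\cdot)$ is uniformly strongly convex, with conjugate $c^*(s,\cdot)$. Since $c$ may take the value $+\infty$, constraints on investment are allowed.

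Write $\alpha=(\alpha_1,\dots,\alpha_n)$. The resolvent of the translation semigroup gives, for $z\ge0$,
\begin{equation}\label{kz}
(P_z^*w)(s)=k_z(s)\cdot w,\qquad k_z(s):=\int_s^{\bar s}e^{-(\mu+z)(\sigma-s)}\alpha(\sigma)\,d\sigma .
\end{equation}
So $k_0(s)$ is the total future output of one unit of capital of age $s$, and $k_\lambda(s)$ is its discounted future output. Both functions are $C^1$ and square integrable with respect to $m$.

\section{Equilibrium points}\label{eq}
For vectors $\xi,\eta$ in a real Hilbert space, set
\begin{equation}\label{D1}
\Delta(\xi,\eta)=\frac{|\xi||\eta|-\ip\xi\eta}{2}=\frac{|\xi-\eta|^2-(|\xi|-|\eta|)^2}{4}.
\end{equation}
The constant that governs the problem is
\begin{equation}\label{Gamma}
\Gamma=\sup_{|w|=1}\Phi(w),\qquad \Phi(w)=\int_S\Delta\big((P_0^*w)(s),(P_\lambda^*w)(s)\big)\,dm(s).
\end{equation}
It does not depend on the costs, and it reduces to \eqref{Gintro} when $S$ is a point.

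\begin{theo}\label{main}
Let $A,B,C$ be as in Assumptions \ref{hyp}, and let $\lambda>\max\{0,\omega\}$ and $a,b>0$.
\begin{enumerate}
\item[(i)] If $ab\,\Gamma<1$, then for all costs of class $(a,b)$ there is exactly one equilibrium point.
\item[(ii)] Let $ab\,\Gamma>1$, and let $Z\subset\R$ be nonempty and compact. There are costs of class $(a,b)$ and a vector $x_1\neq0$ for which the set of equilibrium points is $\{rx_1:r\in Z\}$. One can take $h$ to be a continuous coercive quadratic form and $g$ to be Lipschitz. If $\lambda>2\omega$ and $g$ is not required to be Lipschitz, then $Z$ may be any closed set, including the empty set.
\item[(iii)] Let $ab\,\Gamma=1$ and $\lambda>2\omega$, and suppose that the supremum in \eqref{Gamma} is attained, as it is when $\dim Y<+\infty$. Then some costs of class $(a,b)$ have no equilibrium point, and others have a line of them.
\end{enumerate}
\end{theo}

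The proof uses two lemmas.

\begin{lemma}\label{delta}
For all $\xi,\eta$,
\begin{equation}\label{D2}
\Delta(\xi,\eta)=\inf_{t>0}\frac{|\xi-t\eta|^2}{4t}=-\ip\xi e\ip\eta e ,
\end{equation}
where $e$ is the unit vector along $|\eta|\xi-|\xi|\eta$, or $e=0$ if that vector vanishes. If $\G$ lies in the sector $[0,a]$, then for all $y$,
\begin{equation}\label{D3}
\ip{\G(y-\eta)-\G(y)}{\xi}\le a\,\Delta(\xi,\eta).
\end{equation}
\end{lemma}

\begin{proof}
The first equality follows from $\inf_{t>0}(|\xi|^2/t+t|\eta|^2)=2|\xi||\eta|$. If $e=0$, then $\Delta(\xi,\eta)=0$. Otherwise we may assume by homogeneity that $|\xi|=|\eta|=1$, and then $\ip\xi e=-\ip\eta e=|\xi-\eta|/2$. This proves \eqref{D2}. The sector condition is equivalent to $|\G(y-\eta)-\G(y)+\frac a2\eta|\le\frac a2|\eta|$, and this gives \eqref{D3}.
\end{proof}

\begin{lemma}\label{mono}
Let $\G$ and $F$ map a real Hilbert space into itself. Suppose that $\G$ lies in the sector $[0,b]$, that $F$ is Lipschitz, and that
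$$\ip{F(w_1)-F(w_2)}{w_1-w_2}\le\gamma|w_1-w_2|^2,\qquad 0\le\gamma<1/b.$$
Then for each $y_0$ the equation $w=\G(y_0+F(w))$ has exactly one solution. The solution is a Lipschitz function of $y_0$, with constant $b/(1-b\gamma)$.
\end{lemma}

\begin{proof}
If $w_1,w_2$ are solutions for $y_1,y_2$, then \eqref{sector} gives
$$|w_1-w_2|^2\le b|w_1-w_2||y_1-y_2|+b\gamma|w_1-w_2|^2 .$$
This proves uniqueness and the Lipschitz bound.

The map $\G$ is continuous and monotone. By Minty's theorem \cite[Theorem 21.1]{BC}, $\e I+\G$ is bijective for each $\e>0$. Let $J_\e=\G\circ(\e I+\G)^{-1}$. By \eqref{sector},
$$\ip{J_\e v_1-J_\e v_2}{v_1-v_2}\ge(1+\e/b)\,|J_\e v_1-J_\e v_2|^2 .$$
If $[F]$ is the Lipschitz constant of $F$, then $w\mapsto J_\e\big(w+\e(y_0+F(w))\big)$ has Lipschitz constant at most
$$\frac{(1+2\e\gamma+\e^2[F]^2)^{1/2}}{1+\e/b}.$$
This is less than $1$ for small $\e$, so there is a fixed point $w$. It satisfies $w=\G(y)$ with $\e y+w=w+\e(y_0+F(w))$, that is, with $y=y_0+F(w)$.
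\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $F$ be as in \eqref{fix}; it is Lipschitz. Given $w_1,w_2$, put $\xi=P_0^*(w_1-w_2)$, $\eta=P_\lambda^*(w_1-w_2)$ and $v=-P_\lambda^*w_2$. Applying \eqref{D3} to $f(s,\cdot)$ gives
\begin{align*}
\ip{F(w_1)-F(w_2)}{w_1-w_2}&=\int_S\ip{f(s,v(s)-\eta(s))-f(s,v(s))}{\xi(s)}\,dm\\
&\le a\,\Phi(w_1-w_2)\le a\,\Gamma|w_1-w_2|^2 .
\end{align*}
Now apply Lemma \ref{mono} with $\G=g'$ and $y_0=0$, and then Lemma \ref{reduc}.

(ii) Choose a unit vector $w_1$ with $ab\,\Phi(w_1)>1$. Put $\xi=P_0^*w_1$ and $\eta=P_\lambda^*w_1$. Let $e(s)$ be the vector that Lemma \ref{delta} associates with $\xi(s),\eta(s)$; it is measurable in $s$. For $0\le\e<1$ define
$$\Pi(s)v=\e v+(1-\e)\ip{v}{e(s)}e(s),\qquad c^*(s,v)=\frac a2\ip{\Pi(s)v}{v}.$$
Since $\e I\le\Pi(s)\le I$, the corresponding $h$ satisfies item 3 of Assumptions \ref{hyp}. It is a continuous coercive quadratic form if $\e>0$. The map $F$ is now linear, and by \eqref{D2}
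$$\gamma:=\ip{F(w_1)}{w_1}=-a\int_S\ip{\Pi\eta}{\xi}\,dm=(1-\e)a\,\Phi(w_1)-\e a\ip\xi\eta .$$
Fix $\e>0$ so small that $b\gamma>1$.

Let $\varphi:\R\to\R$ be nondecreasing and $b\gamma$-Lipschitz, and set
$$g(y)=\int_0^{\ip{y}{w_1}}\varphi(r/\gamma)\,dr .$$
Then $g$ is convex, and $g'(y)=\varphi(\ip y{w_1}/\gamma)\,w_1$ is $b$-Lipschitz. The solutions of \eqref{fix} are exactly the vectors $rw_1$ with $r=\varphi(r)$. If $\lambda>2\omega$ or $\varphi$ is bounded, Lemma \ref{reduc} applies. The equilibrium points are then the corresponding vectors $rx_1$, where $x_1=aA^{-1}B\,\Pi\eta$. Also $x_1\ne0$, since $\ip{Cx_1}{w_1}=\gamma$.

For a closed set $Z$, take
$$\varphi(r)=r+\min\{1,b\gamma-1\}\,\min\{1,\operatorname{dist}(r,Z)\},$$
with $\operatorname{dist}(r,\emptyset)=+\infty$. This function is nondecreasing and $b\gamma$-Lipschitz, and its set of fixed points is $Z$. If $Z$ is nonempty and compact, keep $\varphi$ on $[\min Z,\max Z]$ and extend it continuously by constants. The fixed points do not change, and $g$ becomes Lipschitz.

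(iii) Use the same construction with a maximizer $w_1$ and $\e=0$, so that $b\gamma=1$. Take $\varphi(r)=r+1$ for the first assertion and $\varphi(r)=r$ for the second.
\end{proof}

When $M=1$ we have
$$\Gamma\le\|P_0\|\|P_\lambda\|\le\frac{\|B\|^2\|C\|^2\|A^{-1}\|}{\lambda-\omega},$$
so part (i) contains \eqref{old}. We now find the best bound for $\Gamma$ in terms of the same data. For $\lambda>\max\{0,2\omega\}$ and positive $r,\rho\ge|\omega|$, define
\begin{equation}\label{kappa}
r_\lambda=\sqrt{r^2+\lambda^2-2\lambda\omega},\qquad
\kappa(r)=\frac{4r^2r_\lambda^2}{\lambda^2-(r_\lambda-r)^2},\qquad
K(\lambda,\omega,\rho)=\min_{r\ge\rho}\kappa(r).
\end{equation}
The denominator is positive except at $r=-\omega$, where we set $\kappa=+\infty$. The minimum exists because $\kappa(r)\to+\infty$ as $r\to+\infty$.

\begin{theo}\label{best}
Let $\lambda>\max\{0,2\omega\}$, $\rho>0$ and $\rho\ge|\omega|$. If $\|e^{\tau A}\|\le e^{\omega\tau}$ and $\|A^{-1}\|\le1/\rho$, then
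$$\Gamma\le\frac{\|B\|^2\|C\|^2}{K(\lambda,\omega,\rho)}.$$
For all such $\lambda,\omega,\rho$, equality holds for a system in which $S$ is a point, $X=U=Y=\R^2$ and $B=C=I$.
\end{theo}

One may take $\rho=1/\|A^{-1}\|$ whenever $\omega\|A^{-1}\|\le1$, because $\|A^{-1}\|\le1/|\omega|$ holds automatically if $\omega<0$.

\begin{proof}
Write $K=K(\lambda,\omega,\rho)$ and
$$\mu=-\omega,\qquad \nu=\lambda+\mu,\qquad \ell=\mu+\nu>0,$$
so that $r_\lambda^2=r^2+\lambda\ell$. In this proof $\mu$ may have either sign.

\smallskip\noindent\emph{The extremal system.} Let $r$ be a minimizer in \eqref{kappa}, and choose $z=\mu+i\Omega$ with $|z|=r$. Let $A$ be multiplication by $-z$ on $\mathbb C=\R^2$. Then $\|e^{\tau A}\|=e^{\omega\tau}$, $\|A^{-1}\|=1/r\le1/\rho$ and $|\lambda+z|=r_\lambda$. For $|w|=1$, \eqref{D1} gives
$$\Phi(w)=\Delta\Big(\frac w{\bar z},\frac{w}{\lambda+\bar z}\Big)=\frac{\lambda^2-(r_\lambda-r)^2}{4r^2r_\lambda^2}=\frac1K .$$

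\smallskip\noindent\emph{Reduction of the upper bound.} The operator $T=-A^*$ satisfies
\begin{equation}\label{T}
\ip{T\zeta}{\zeta}\ge\mu|\zeta|^2,\qquad |T\zeta|\ge\rho|\zeta|\qquad(\zeta\in D(T)),
\end{equation}
and both $T$ and $\lambda+T$ have bounded inverses. For $v\in X$ put
$$\zeta=T^{-1}(\lambda+T)^{-1}v\in D(T^2),\qquad \xi=T^{-1}v=(\lambda+T)\zeta,\qquad \eta=(\lambda+T)^{-1}v=T\zeta .$$
If $v=C^*w$, then $P_0^*w=B^*\xi$ and $P_\lambda^*w=B^*\eta$. Hence $\Phi(w)\le\|B\|^2\Delta(\xi,\eta)$ by the first equality in \eqref{D2}. It suffices to prove that
\begin{equation}\label{goal}
K\,\Delta(\xi,\eta)\le|v|^2 .
\end{equation}

Let $G(s)=\lambda^2s-(\sqrt{1+\lambda\ell s}-1)^2$ for $s\ge0$. Then
$$\kappa(r)=\frac{4r_\lambda^2}{G(r^{-2})},\qquad G'(s)=\lambda\Big(\frac{\ell}{\sqrt{1+\lambda\ell s}}-2\mu\Big).$$
We have $G'(s)\ge0$ whenever $\mu\ell s\le1$. This is clear for $\mu\le0$. For $\mu>0$ it follows from $1+\lambda\ell s\le\nu/\mu$ and $\ell\ge2\sqrt{\mu\nu}$. In particular, $\kappa$ is increasing on the part of its domain where $r^2\ge\mu\ell$.

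\smallskip\noindent\emph{Case 1: $\rho^2\ge\mu\ell$.} Here $K=\kappa(\rho)$. We may assume $|\eta|=1$. By \eqref{T},
$$|\zeta|\le1/\rho,\qquad |\xi|^2\ge1+\lambda\ell|\zeta|^2,\qquad |v|^2=|(\lambda+T)\eta|^2\ge\rho^2+\lambda\ell .$$
Since $\xi-\eta=\lambda\zeta$, \eqref{D1} gives $4\Delta(\xi,\eta)\le G(|\zeta|^2)\le G(\rho^{-2})$. This proves \eqref{goal}.

\smallskip\noindent\emph{Case 2: $\rho^2<\mu\ell$.} Now $\mu>0$, and a minimizer $r$ in \eqref{kappa} satisfies $\mu^2<r^2\le\mu\ell$. Thus
$$r^2=\mu^2+\Omega^2,\qquad r_\lambda^2=\nu^2+\Omega^2,\qquad 0<\Omega^2\le\mu\nu .$$
Put $t=r_\lambda/r$, $\delta=r_\lambda-r$ and $\hat K=K/(4t)=r^3r_\lambda/(\lambda^2-\delta^2)$. We shall prove
\begin{equation}\label{res}
\hat K\,|\xi-t\eta|^2\le|v|^2,
\end{equation}
which implies \eqref{goal} by \eqref{D2}.

Let $L=T-\mu$ and
$$d_0=\ip{L\zeta}{\zeta},\qquad d_1=\ip{L^2\zeta}{\zeta}+|L\zeta|^2,\qquad d_2=\ip{L^2\zeta}{L\zeta}.$$
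By \eqref{T}, $d_0s^2+d_1s+d_2=\ip{L(s\zeta+L\zeta)}{s\zeta+L\zeta}\ge0$ for all real $s$. Therefore
\begin{equation}\label{dd}
d_0\ge0,\qquad d_2\ge0,\qquad d_1^2\le4d_0d_2 .
\end{equation}
With $e_0=\nu-t\mu$ and $e_1=t-1$, we have $\xi-t\eta=e_0\zeta-e_1L\zeta$ and $v=(\mu\nu+\ell L+L^2)\zeta$. Expanding,
\begin{align*}
|v|^2&=\mu^2\nu^2|\zeta|^2+(\mu^2+\nu^2)|L\zeta|^2+|L^2\zeta|^2+2\mu\nu\ell d_0+2\mu\nu d_1+2\ell d_2,\\
|\xi-t\eta|^2&=e_0^2|\zeta|^2+e_1^2|L\zeta|^2-2e_0e_1d_0,\\
|(L^2+\Omega^2)\zeta|^2&=\Omega^4|\zeta|^2-2\Omega^2|L\zeta|^2+|L^2\zeta|^2+2\Omega^2d_1,\\
|T\zeta|^2-r^2|\zeta|^2&=-\Omega^2|\zeta|^2+|L\zeta|^2+2\mu d_0 .
\end{align*}
Moreover $e_0+\mu e_1=\lambda$, and
$$e_0^2+e_1^2\Omega^2=|(\nu+i\Omega)-t(\mu+i\Omega)|^2=t(\lambda^2-\delta^2)=r^2r_\lambda^2/\hat K .$$
Combining these relations gives the identity
\begin{equation}\label{sos}
\begin{split}
|v|^2-\hat K|\xi-t\eta|^2={}&|(L^2+\Omega^2)\zeta|^2+\beta_1\big(|T\zeta|^2-r^2|\zeta|^2\big)\\
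&+2\big[\beta_2d_0+(\mu\nu-\Omega^2)d_1+\ell d_2\big],
\end{split}
\end{equation}
where
$$\beta_1=r^2+r_\lambda^2-\hat Ke_1^2,\qquad \beta_2=\lambda\hat Ke_1+\lambda\mu^2-2\mu\Omega^2 .$$
It remains to check that the last two terms of \eqref{sos} are nonnegative.

Since $d\delta/d(r^2)=-\delta/(2rr_\lambda)$, we have
$$\frac{d\log\kappa}{d(r^2)}=\frac1{r^2}+\frac1{r_\lambda^2}-\frac{\delta^2}{rr_\lambda(\lambda^2-\delta^2)}=\frac{\beta_1}{r^2r_\lambda^2}.$$
At the minimizer, either $\beta_1=0$, or $r=\rho$ and $\beta_1\ge0$. So the term containing $\beta_1$ is nonnegative, by \eqref{T}.

Next let $\chi=\delta/\lambda=\ell/(r+r_\lambda)$. From $\nu r\ge\mu r_\lambda$ we get $\chi\ge\mu/r$, and so $1-\chi^2\le\Omega^2/r^2$. Also $r_\lambda\chi\ge\ell/2$. Hence
$$\lambda\hat Ke_1=\frac{r^2r_\lambda\chi}{1-\chi^2}\ge\frac{\ell r^4}{2\Omega^2}\ge2\mu^2\ell .$$
It follows that $\beta_2\ge2\mu(\mu\nu-\Omega^2)\ge0$, and then that $\ell\beta_2\ge(\mu\nu-\Omega^2)^2$. By \eqref{dd},
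$$\beta_2d_0+\ell d_2\ge2\sqrt{\ell\beta_2d_0d_2}\ge(\mu\nu-\Omega^2)|d_1| .$$
So the square bracket in \eqref{sos} is nonnegative, and \eqref{res} follows.
\end{proof}

For $\lambda,\mu>0$ we write $K^*=K(\lambda,-\mu,\mu)$. This is the constant that applies when only $\|e^{\tau A}\|\le e^{-\mu\tau}$ is known.

\begin{lemma}\label{value}
Let $p$ be the unique root in $(2/3,1)$ of $(\lambda+2\mu)^2(3p-2)=\lambda^2p^2(2-p)$. Then
$$K^*=\frac{4\lambda^2p^2(1-p)}{(3p-2)^2}=8\mu(\lambda+\mu)+\theta\,\frac{\mu^2(\lambda+\mu)^2}{\lambda^2},$$
where
$$\theta=\frac{32(3p^2-4p+4)}{(p^2-p+2)^2}\in(24,27).$$
\end{lemma}

\begin{proof}
Keep the notation $\nu,\ell$. As $r$ runs through $(\mu,+\infty)$, the variable $p=\ell^2/(r+r_\lambda)^2=(r_\lambda-r)^2/\lambda^2$ runs through $(0,1)$. Since $4rr_\lambda=\ell^2/p-\lambda^2p$,
$$\kappa=\frac{(\ell^2-\lambda^2p^2)^2}{4\lambda^2p^2(1-p)} .$$
The derivative in $p$ has the sign of $\ell^2(3p-2)-\lambda^2p^2(2-p)$. As $\ell>\lambda$, this polynomial is increasing on $[0,1]$, negative at $2/3$ and positive at $1$. Its root is therefore the minimizer. At the root,
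$$\ell^2-\lambda^2p^2=\frac{4\lambda^2p^2(1-p)}{3p-2},\qquad 4\mu\nu=\ell^2-\lambda^2=\frac{\lambda^2(1-p)(p^2-p+2)}{3p-2},$$
and both expressions for $K^*$ follow by substitution. Finally,
$$\frac{d\theta}{dp}=-\frac{64p(3p^2-6p+4)}{(p^2-p+2)^3}<0,$$
while $\theta=27$ at $p=2/3$ and $\theta=24$ at $p=1$.
\end{proof}

For instance, if $\mu=2\lambda$, then $K^*$ lies between $152$ and $170$ times the constant $\mu(\lambda+\mu)$ given by \eqref{old}.

We turn to stability. For $\omega<0$, complexify the spaces and set
$$\Gamma_\infty=\inf_{t>0}\ \sup_{z\in i\R}\frac{\|P_z-tP_{\lambda+z}\|^2}{4t}.$$
Taking $z=0$ and using \eqref{D2}, we see that $\Gamma\le\Gamma_\infty$.

\begin{theo}\label{stab}
Let Assumptions \ref{hyp} hold with $\omega=-\mu<0$, and let $ab\,\Gamma_\infty<1$. Then there is a unique equilibrium point $\bar x$; let $\bar u$ be its control. There are $\e,M_1>0$ such that every $x\in X$ has a unique optimal pair $(u,y)$, and
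\begin{equation}\label{decay}
|y(\tau)-\bar x|+|u(\tau)-\bar u|\le M_1e^{-\e\tau}|x-\bar x|,\qquad\tau\ge0 .
\end{equation}
If $M=1$, then $\Gamma_\infty\le\|B\|^2\|C\|^2/K^*$.
\end{theo}

\begin{proof}
Theorem \ref{main} gives $\bar x$. Put $\bar w=g'(C\bar x)$, so that $\bar u=(h^*)'(-P_\lambda^*\bar w)$. We construct the optimal pair by applying Lemma \ref{mono} in $L^2(0,+\infty;Y)$.

For real $z>-\mu$, define $\KK_z:L^2(0,+\infty;U)\to L^2(0,+\infty;Y)$ by
$$(\KK_z\mathbf u)(\tau)=\int_0^\tau e^{-z\sigma}Ce^{\sigma A}B\,\mathbf u(\tau-\sigma)\,d\sigma .$$
Its adjoint is
$$(\KK_z^*\mathbf w)(\tau)=\int_0^{+\infty}e^{-z\sigma}B^*e^{\sigma A^*}C^*\mathbf w(\tau+\sigma)\,d\sigma .$$
By Young's inequality, $\KK_z$ is continuous in $z$ in the operator norm. By Plancherel's theorem, $\|\KK_0-t\KK_\lambda\|\le\sup_{z\in i\R}\|P_z-tP_{\lambda+z}\|$. So we can choose $t>0$ and $\e\in(0,\mu)$ with
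$$\gamma:=\frac{a}{4t}\,\|\KK_{-\e}-t\KK_{\lambda+\e}\|^2<\frac1b .$$

Define maps on $L^2(0,+\infty;Y)$ and $L^2(0,+\infty;U)$, respectively, by
\begin{align*}
\G(\mathbf y)(\tau)&=e^{\e\tau}\big[g'(C\bar x+e^{-\e\tau}\mathbf y(\tau))-\bar w\big],\\
\HH(\mathbf v)(\tau)&=e^{\e\tau}\big[(h^*)'(-P_\lambda^*\bar w+e^{-\e\tau}\mathbf v(\tau))-\bar u\big].
\end{align*}
They vanish at $0$ and lie in the sectors $[0,b]$ and $[0,a]$. Let $\mathcal F(\mathbf w)=\KK_{-\e}\HH(-\KK_{\lambda+\e}^*\mathbf w)$. This map is Lipschitz. For $\mathbf d=\mathbf w_1-\mathbf w_2$, Lemma \ref{delta} gives
$$\ip{\mathcal F(\mathbf w_1)-\mathcal F(\mathbf w_2)}{\mathbf d}\le a\,\Delta(\KK_{-\e}^*\mathbf d,\KK_{\lambda+\e}^*\mathbf d)\le\gamma\|\mathbf d\|^2 .$$
Put $\mathbf y_0(\tau)=e^{\e\tau}Ce^{\tau A}(x-\bar x)$. By Lemma \ref{mono}, the equation $\mathbf w=\G(\mathbf y_0+\mathcal F(\mathbf w))$ has a solution. The solution for $\mathbf y_0=0$ is $0$, so $\|\mathbf w\|$ is at most a constant times $|x-\bar x|$.

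Let $\mathbf u=\HH(-\KK_{\lambda+\e}^*\mathbf w)$. By the Young and Cauchy--Schwarz inequalities, the $L^2$ and $L^\infty$ norms of $\mathbf u$ are also at most a constant times $|x-\bar x|$. The control $u=\bar u+e^{-\e\tau}\mathbf u$ has the trajectory
$$y(\tau)=\bar x+e^{\tau A}(x-\bar x)+e^{-\e\tau}\int_0^\tau e^{\e\sigma}e^{\sigma A}B\,\mathbf u(\tau-\sigma)\,d\sigma ,$$
so \eqref{decay} holds. By construction, $g'(Cy)=\bar w+e^{-\e\tau}\mathbf w$. The function $q$ of Lemma \ref{verif} is therefore $P_\lambda^*\bar w+e^{-\e\tau}\KK_{\lambda+\e}^*\mathbf w$, and $u=(h^*)'(-q)$. Hence $u$ is the optimal control.

For the last assertion, note that $\rho=\mu$ falls under Case 2 of the proof of Theorem \ref{best}, with a number $t$ that depends only on $\lambda$ and $\mu$. The proof of \eqref{res} used only \eqref{T} and the invertibility of $T$ and $\lambda+T$. These hold for $T=z-A$, $z\in i\R$, on the complexification of $X$ regarded as a real Hilbert space. Thus
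$$\|(z-A)^{-1}-t(\lambda+z-A)^{-1}\|^2\le\frac{4t}{K^*}\qquad(z\in i\R),$$
which gives the bound on $\Gamma_\infty$.
\end{proof}

\begin{cor}\label{equiv}
Fix $\lambda,\mu,a,b>0$. Consider all problems with $\|e^{\tau A}\|\le e^{-\mu\tau}$, $\|B\|\le1$, $\|C\|\le1$ and costs of class $(a,b)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $ab<K^*$;
\item[(ii)] each of these problems has an equilibrium point;
\item[(iii)] each has at most one equilibrium point;
\item[(iv)] each has an equilibrium point that is globally exponentially stable, in the sense of \eqref{decay}.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{stab}, (i) implies the other statements. If $ab\ge K^*$, the planar system of Theorem \ref{best} has $ab\,\Gamma\ge1$. Parts (ii) and (iii) of Theorem \ref{main} then show that the other three statements fail.
\end{proof}

\section{Explicit criteria for vintage capital with several products}\label{expl}
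We return to the model of Section \ref{ex}. By Lemma \ref{reduc} and \eqref{kz}, its equilibrium points are in one-to-one correspondence with the solutions $Q\in\R^n$ of
\begin{equation}\label{Qeq}
Q=\int_S k_0(s)\,f\big(s,k_\lambda(s)\cdot R'(Q)\big)\,dm(s).
\end{equation}
The equilibrium investment and capital are
$$\bar u(s)=f\big(s,k_\lambda(s)\cdot R'(Q)\big),\qquad \bar x(s)=e^{-\mu s}\bar u(0)+\int_0^se^{-\mu(s-\sigma)}\bar u(\sigma)\,d\sigma .$$
Since $E=\R$, the constant of Theorem \ref{main} is
\begin{equation}\label{Gv}
\Gamma=\max_{|w|=1}\int_S\max\big\{0,\,-(k_0(s)\cdot w)(k_\lambda(s)\cdot w)\big\}\,dm(s).
\end{equation}
The maximum is attained. Hence $ab\,\Gamma<1$ is necessary and sufficient for existence for all data of class $(a,b)$, and likewise for uniqueness.

For one product with $\alpha\ge0$ we get $\Gamma=0$. This recovers the existence and uniqueness results of \cite[Lemma 5.1]{Fa} and \cite{FGK} for nonnegative productivity and $\lambda>0$. The next theorem shows that they do not extend to several products.

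\begin{theo}\label{prod1}
Let $\alpha_1,\dots,\alpha_n\in V$ be nonnegative. The following are equivalent:
\begin{enumerate}
\item[(i)] the $\alpha_i$ are all multiples of one function;
\item[(ii)] for all admissible $R$ and $c$ there is an equilibrium point;
\item[(iii)] for all admissible $R$ and $c$ there is at most one equilibrium point.
\end{enumerate}
\end{theo}

\begin{proof}
By Theorem \ref{main}, each of (ii) and (iii) is equivalent to $\Gamma=0$. If (i) holds, then $k_0(s)$ and $k_\lambda(s)$ are nonnegative multiples of a fixed vector, so $\Gamma=0$ by \eqref{Gv}.

Conversely, let $\Gamma=0$ and $\alpha\not\equiv0$. By continuity, $(k_0(s)\cdot w)(k_\lambda(s)\cdot w)\ge0$ for all $s$ and $w$. So $k_0(s)$ and $k_\lambda(s)$ are linearly dependent for each $s$. Let $s^*=\sup\{s:\alpha(s)\neq0\}$ and $\phi=k_0-k_\lambda$. Since $\alpha_i\ge0$, neither $k_0$ nor $\phi$ vanishes on $[0,s^*)$.

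From $k_z'=(\mu+z)k_z-\alpha$ we get $\phi'=\mu k_0-(\lambda+\mu)k_\lambda$. Thus $\phi(s)$ and $\phi'(s)$ both lie on the line $\R k_0(s)$ for $s<s^*$, and $\phi/|\phi|$ is constant there. So $k_0$ takes its values in a fixed line, and so does $\alpha=\mu k_0-k_0'$.
\end{proof}

The answer changes if the products are sold on separate markets. Call $R$ \emph{additive} if $R(Q)=\sum_iR_i(Q_i)$. For a nonempty set $I\subset\{1,\dots,n\}$ with $j$ elements and for $\mathbf s\in S^j$, put
$$D_z(I,\mathbf s)=\det\big[k_{z,i}(s_l)\big]_{i\in I,\ 1\le l\le j}.$$

\begin{theo}\label{prod2}
Let $\alpha_1,\dots,\alpha_n\in V$. The following are equivalent:
\begin{enumerate}
\item[(i)] $D_0(I,\mathbf s)\,D_\lambda(I,\mathbf s)\ge0$ for all $I$ and $\mathbf s$;
\item[(ii)] for all admissible $R$ and $c$ with $R$ additive there is an equilibrium point;
\item[(iii)] for all such $R$ and $c$ there is at most one equilibrium point.
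\end{enumerate}
These statements hold for all $\lambda,\mu>0$ if, for each $I$, the determinant $\det[\alpha_i(\sigma_l)]_{i\in I,\,l\le j}$ does not change sign on $\{\sigma_1<\dots<\sigma_j\}$.
\end{theo}

\begin{proof}
For bounded measurable $\vartheta\ge0$, let $N=\int_S\vartheta\,k_0k_\lambda^{\mathsf T}dm$. The integral form of the Cauchy--Binet formula expresses its principal minors as
\begin{equation}\label{CB}
\det N_I=\frac1{j!}\int_{S^j}D_0(I,\mathbf s)D_\lambda(I,\mathbf s)\prod_{l=1}^j\vartheta(s_l)\,dm(s_l).
\end{equation}

Assume (i). Let $\Theta(Q)$ be the left side of \eqref{Qeq} minus the right side. Taking difference quotients of the functions $-R_i'$ and $f(s,\cdot)$, we obtain
$$\Theta(Q)-\Theta(\tilde Q)=(\mathrm{Id}+N\Lambda)(Q-\tilde Q).$$
Here $\Lambda$ is diagonal with entries in $[0,b]$, and $N$ is as above with $0\le\vartheta\le a$; both depend on $Q$ and $\tilde Q$. By \eqref{CB},
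$$\det(\mathrm{Id}+N\Lambda)=1+\sum_{I\ne\emptyset}\det N_I\prod_{i\in I}\Lambda_{ii}\ge1 .$$
The entries of $N\Lambda$ are uniformly bounded. By Cramer's rule, there is $\delta>0$ such that $|\Theta(Q)-\Theta(\tilde Q)|\ge\delta|Q-\tilde Q|$ for all $Q,\tilde Q$. So the continuous map $\Theta$ is injective and has closed range. The range is also open, by invariance of domain. Hence $\Theta$ is a bijection of $\R^n$, which proves (ii) and (iii).

Suppose now that $D_0(I,\mathbf s)D_\lambda(I,\mathbf s)<0$ for some $I$ and $\mathbf s$. Take $\vartheta=\e+\e^{-1}\sum_l\mathbf 1_{(s_l,s_l+\e)}$. As $\e\to0$,
$$N\to\sum_lk_0(s_l)k_\lambda(s_l)^{\mathsf T},\qquad\det N_I\to D_0(I,\mathbf s)D_\lambda(I,\mathbf s).$$
Fix $\e$ with $\det N_I<0$. Then $N_I$ is invertible and has a negative eigenvalue $-1/b$. Choose
$$c(s,u)=\frac{u^2}{2\vartheta(s)},\qquad R(Q)=\sum_{i\in I}\Big(\pi_iQ_i-\frac b2Q_i^2\Big).$$
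Equation \eqref{Qeq} reduces to $(\mathrm{Id}+bN_I)Q_I=N_I\pi$, and $Q_I$ determines the remaining components of $Q$. The matrix on the left is singular. So there are infinitely many solutions for $\pi=0$, and none for a suitable $\pi$. Thus (ii) and (iii) both fail.

For the last assertion it suffices to consider $s_1<\dots<s_j$. The Cauchy--Binet formula applied to \eqref{kz} gives
$$D_z(I,\mathbf s)=\int_{\sigma_1<\dots<\sigma_j}\det[\alpha_i(\sigma_l)]\,\det[\mathbf 1_{\{\sigma_{l'}>s_l\}}]_{l,l'}\ e^{-(\mu+z)\sum_l(\sigma_l-s_l)}\,d\sigma .$$
Each row of the second matrix consists of zeros followed by ones, and the number of zeros does not decrease from one row to the next. Such a matrix has a zero row, or has two equal rows, or is triangular with unit diagonal. Its determinant is therefore $0$ or $1$. Hence $D_0$ and $D_\lambda$ cannot have opposite signs.
\end{proof}

\begin{rem}
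Let $\alpha_i(s)=\alpha_0(s)e^{-\gamma_is}$, where $\alpha_0\in V$ is nonnegative and not identically zero, and the rates $\gamma_i\ge0$ are distinct. The generalized Vandermonde determinants $\det[e^{-\gamma_i\sigma_l}]$ do not vanish for $\sigma_1<\dots<\sigma_j$, so they have constant sign there. By Theorem \ref{prod2}, a firm with these productivities has exactly one equilibrium point for every admissible cost and additive revenue, at every discount rate $\lambda>0$. By Theorem \ref{prod1}, additivity cannot be dropped when $n\ge2$.
\end{rem}

\end{document}
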